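# Lossless Convexification without Observability for Analytic Control Systems: An Explicit Cost Perturbation that Works Almost Everywhere

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies optimal control problems with nonlinear dynamics whose nonconvex control set is relaxed to a larger set. Suppose that the dynamics are real analytic, and that every relaxed control can be matched in velocity, at no greater cost, by a mixture of original controls. We give one explicit linear functional of the trajectory such that, once any small positive multiple of it is added to the cost, every local minimizer of the relaxed problem is a trajectory of the original problem with the same cost. This holds for almost every choice of state constraint levels and of initial time and state on each orbit of the system. No observability or transversality condition is needed, the target is arbitrary, and the state constraints may be nonconvex and active on any set of times. Neither the perturbation nor the exceptional set can be avoided. We also treat control-affine systems with magnitude bounds, no state constraints, and a running cost depending only on time and effort. Under an observability condition, a second relaxed problem then gives an exact solution from every initial state, with fixed or free final time.**

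## I. Introduction

This paper concerns finite horizon optimal control of nonlinear systems whose admissible controls form a nonconvex set. A lander whose engine cannot be throttled to zero is one example, and an aircraft with a minimum commanded speed is another. Such vehicles must often also avoid terrain, respect speed limits, or arrive at a given time. Lossless convexification enlarges the control set to a convex one and proves that solving the enlarged problem solves the original one.

The method was introduced for planetary landing in [2] and extended to linear systems in [3]; see [4] for a survey. For linear dynamics there are now results on active state constraints [5], semi-continuous inputs [6], fixed final time [7], general control sets [8], [9] and discrete time [10]. The last three of these papers allow small modifications of the problem. For general nonlinear dynamics, the closest result is Theorem 1 of Blackmore, Açıkmeşe and Carson [1]. It requires an observable costate system along every feasible trajectory, a free final time, a nonvanishing running cost independent of the state, and no state constraints. A related literature uses normality or inward pointing conditions to show that relaxation does not lower the infimum [11], [12], [13]. Equality of infima does not make a relaxed minimizer feasible.

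Our main result, Theorem 1, removes all four requirements of [1] for analytic dynamics. It covers any compact control set whose relaxation satisfies a pointwise convex hull condition. In exchange, we add an arbitrarily small explicit term to the cost and exclude a set of initial conditions and constraint levels of positive Hausdorff codimension. We show that the hull condition, the added term and the exceptional set are all needed. Theorem 2 keeps observability and excludes state constraints. For a class of systems that includes the control-affine ones, it obtains an exact optimum from every initial state without a free final time or a nonvanishing cost.

Using an irregular linear functional to select extreme velocities is an idea of Bressan [14] and of Bressan and Staicu [15]. They use generic or random functionals for initial value problems without terminal or state constraints. With such constraints the multipliers may be abnormal, and then the cost disappears from the maximum principle. We therefore avoid multipliers. Exchanging control values between times $2^{-k}$ apart lowers our functional by order $k^{-2}$ and disturbs the constraints by order $2^{-k}$. This is impossible at a minimizer if the value function is Hölder continuous at the given data, and we prove that it is so at almost all data.

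Section II contains the two theorems, Section III applies them to landing and aircraft problems, and Section IV gives counterexamples. The Appendix proves the Hölder estimate.

## II. Lossless Convexification

We write $z=(t,x)\in\mathbb R^{1+n}$ and $z(t)=(t,x(t))$. The symbol $|\cdot|$ denotes the Euclidean norm or Lebesgue measure, $e_i$ is a coordinate vector, and $\mathbf 1$ is a vector of ones. Constants $C$ may change from line to line but do not depend on $k$ or $\delta$.

Let $\mathcal O\subset\mathbb R^{1+n}$ be open, and let $U\subset W$ be nonempty compact subsets of a Euclidean space. A *process* consists of a measurable control $w:[t_0,t_f]\to W$ and a solution of

$$\dot x=f(z,w),\qquad z(t)\in\mathcal O. \tag{1}$$

We assume that $f$ and the running cost $l$ are continuous on $\mathcal O\times W$ and locally Lipschitz in $z$, uniformly in $w$. The constraint function $h:\mathcal O\to\mathbb R^p$ is locally Lipschitz, and $p=0$ is allowed. The target $\mathcal F\subset\mathcal O$ and terminal cost $\varphi:\mathcal F\to\mathbb R$ are arbitrary, so the final time may be fixed or free.

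Let $b_k(t)=\lfloor 2^kt\rfloor \bmod 2$ be the $k$th binary digit of $t$. Define $c:\mathbb R\to\mathbb R^n$ by

$$c_i(t)=\sum_{k\ge1,\ k\equiv i\ (\mathrm{mod}\ n)}\frac{b_k(t)}{k^2}. \tag{2}$$

This function depends only on $n$, and $|c|<2$.

**Problem 1** (Original control constraints): Minimize

$$J_\varepsilon=\varphi(z(t_f))+\int_{t_0}^{t_f}l(z,w)\,dt+\varepsilon\int_{t_0}^{t_f}c\cdot\dot x\,dt \tag{3}$$

over processes with $w(t)\in U$ a.e. and

$$z(t_0)=z_0,\qquad z(t_f)\in\mathcal F,\qquad h(z(t))\le s\ \text{ on }[t_0,t_f]. \tag{4}$$

**Problem 2** (Relaxed control constraints): Minimize (3) subject to (4), with $w(t)\in W$.

The unperturbed problems have $\varepsilon=0$. The added term is linear in the trajectory, so it preserves convexity in the trajectory and control. The relaxation of [1], which we call the *annular case*, has $w=(u,\Gamma)$, $l=l(z,\Gamma)$ and

$$W=\{g(u)\le\Gamma,\ \rho_1\le\Gamma\le\rho_2\},\qquad U=W\cap\{g(u)=\Gamma\},$$

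where $g$ is continuous and $\{g\le\rho_2\}$ is compact.

A *local minimizer* is a feasible process that is optimal among feasible processes whose graphs lie in some neighborhood of its graph and whose terminal points lie in some neighborhood of its terminal point. A process is *lossless* if some measurable $\hat w(t)\in U$ satisfies

$$f(z,\hat w)=f(z,w),\qquad l(z,\hat w)\le l(z,w)\quad\text{a.e.}$$

A lossless local or global minimizer of Problem 2, with the control $\hat w$, is a minimizer of the same kind for Problem 1. If $f(z,\cdot)$ is injective, losslessness means that $w(t)\in U$ a.e.

A *decomposition* of $w$ at $z$ consists of points $w_1,\dots,w_{n+2}\in W$ and weights $\alpha_j\ge0$ with sum one such that

$$\sum_j\alpha_jf(z,w_j)=f(z,w),\qquad \sum_j\alpha_jl(z,w_j)\le l(z,w). \tag{5}$$

It is *trivial* if $f(z,w_j)=f(z,w)$ whenever $\alpha_j>0$. A process $(\bar x,\bar w)$ *splits on* $E$ if $|E|>0$ and, for $t\in E$, there are nontrivial decompositions of $\bar w(t)$ at $\bar z(t)$ that depend measurably on $t$. For another control $w$ on the same interval, put

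$$D(w)=\max_{t_0\le a\le b\le t_f}\Big|\int_a^b[f(\bar z,w)-f(\bar z,\bar w)]\,dt\Big|.$$

The first lemma is the exchange argument.

**Lemma 1:** Suppose that $(\bar x,\bar w)$ splits on $E$. There are $\kappa>0$ and, for infinitely many $k$, controls $w^k$ with values in $W$, equal to $\bar w$ outside $E$, such that

$$D(w^k)\le C2^{-k}, \tag{6}$$

$$\int[l(\bar z,w^k)-l(\bar z,\bar w)]\,dt\le C2^{-k}, \tag{7}$$

$$\int c\cdot[f(\bar z,w^k)-f(\bar z,\bar w)]\,dt\le-\kappa k^{-2}. \tag{8}$$

If $l$ does not depend on $z$, the right side of (7) can be replaced by zero.

*Proof:* At each $t\in E$, two velocities of positive weight differ in some coordinate. By countable additivity we may shrink $E$, keeping $|E|>0$, and fix a coordinate $i$, rationals $\beta$ and $\eta>0$, and two of the functions $w_j$, denoted $w^+$ and $w^-$, whose weights are at least $\eta$ and which satisfy

$$f_i(\bar z,w^+)\ge\beta+\eta,\qquad f_i(\bar z,w^-)\le\beta-\eta\quad\text{on }E.$$

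Take $k\equiv i \pmod n$, put $\delta=2^{-k}$, and let

$$A=\{t\in E:\ b_k(t)=0,\ t+\delta\in E\}.$$

Approximating $E$ by finite unions of intervals gives $|E\cap\{b_k=0\}|\to|E|/2$ and $|E\setminus(E-\delta)|\to0$. Hence $|A|\to|E|/2$. The sets $A$ and $A+\delta$ are disjoint. For $t\in A$, the times $t$ and $t+\delta$ lie in one dyadic interval of length $2\delta$ and differ only in the $k$th digit, so

$$c(t+\delta)=c(t)+k^{-2}e_i. \tag{9}$$

Let $[w]$ denote the unit mass at $w$, and put $\mu_t=\sum_j\alpha_j(t)[w_j(t)]$. For $t\in A$ define

$$\nu_t=\eta\big([w^+(t+\delta)]-[w^-(t)]\big),\qquad \mu'_t=\mu_t+\nu_t,\qquad \mu'_{t+\delta}=\mu_{t+\delta}-\nu_t.$$

Elsewhere on $E$ put $\mu'=\mu$. The lower bound on the weights makes each $\mu'_t$ a probability measure.

For $\psi=f$ or $\psi=l$, the changes in the mean of $\psi$ at times $t$ and $t+\delta$ add up to

$$\int\big[\psi(\bar z(t),\cdot)-\psi(\bar z(t+\delta),\cdot)\big]\,d\nu_t=O(\delta).$$

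This is zero if $\psi$ does not depend on $z$. By (9), the corresponding sum for $c\cdot f$ is

$$-k^{-2}\int f_i(\bar z(t),\cdot)\,d\nu_t+O(\delta)\le-2\eta^2k^{-2}+C\delta.$$

Let $I$ be a dyadic interval of length $2\delta$. By Lyapunov's convexity theorem [16, Ch. 16], we can choose $w^k(t)$ measurably among the atoms of $\mu'_t$ so that $(f,l,c\cdot f)$, evaluated along $\bar z$, has the same integral over $E\cap I$ under $w^k$ as under $\mu'$. Summing over $I$ and using (5) proves (7), and also (8) for large $k$. For (6), the intervals $I$ inside $[a,b]$ contribute $O(\delta)$ in total, as do the two remaining end pieces. ■

We use two conditions. The first concerns the relaxation.

**Condition 1:** At every $z\in\mathcal O$, every $w\in W$ has a decomposition with all $w_j\in U$.

In the annular case this holds whenever $f$ is affine in $u$, because each $u$ with $g(u)\le\Gamma$ lies on a segment with endpoints in $\{g=\Gamma\}$. It also holds when $W=\operatorname{conv}U$ and $f,l$ are affine in $w$.

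The second condition specifies the manifold of initial conditions. Put $X_w=(1,f(\cdot,w))$. An *orbit* is the set of points obtained from one point by following the fields $X_w$, $w\in U$, forward and backward. For analytic fields, each orbit is a connected immersed analytic manifold whose tangent spaces are the values of the Lie algebra generated by these fields [17]. Each of its points has a chart of $\mathcal O$ in which the orbit is a countable union of parallel slices, each open in the orbit [18].

**Condition 2:** The manifold $M$, of dimension $d$, is of one of two types.

(a) The fields $X_w$, $w\in U$, are real analytic on $\mathcal O$, and $M$ is any orbit.

(b) $M$ is a connected open subset of $\mathcal O$ on which these fields are real analytic, and their Lie algebra has rank $1+n$ at some point of $M$.

Type (a) involves no rank assumption. In type (b), trajectories may leave $M$ and enter regions where $f$ is only Lipschitz.

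**Lemma 2:** Assume Conditions 1 and 2, and let $(\bar x,\bar w)$ be a process with $\bar z(t_0)\in M$. If $D(w)$ is small enough, the solution $x$ with control $w$ and $x(t_f)=\bar x(t_f)$ exists on $[t_0,t_f]$ and satisfies $\|x-\bar x\|_\infty\le CD(w)$. Moreover, $z(t_0)$ lies in $M$, within $CD(w)$ of $\bar z(t_0)$ in a fixed chart of $M$.

*Proof:* While $z$ stays in a compact tube about $\bar z$,

$$|x(t)-\bar x(t)|\le D(w)+C\int_t^{t_f}|x-\bar x|.$$

Gronwall's inequality gives existence and the bound. This proves the lemma for type (b).

For type (a), Condition 1 makes every $X_w$, $w\in W$, tangent to every orbit. By uniqueness of solutions, a process spends a relatively open set of times in each orbit, so it stays in one orbit. Let $w^\sigma$ equal $\bar w$ before time $\sigma$ and $w$ afterward. Then $D(w^\sigma)\le D(w)$. Integrating backward from $\bar x(t_f)$ with these controls gives a continuous path of initial points joining $\bar z(t_0)$ to $z(t_0)$. The path lies in $M$ and within $CD(w)$ of $\bar z(t_0)$. A continuous path in a countable union of parallel slices stays in one slice, which proves the last claim. ■

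Let $\Omega$ and $\Omega'$ be open sets, with $\overline\Omega$ a compact subset of $\mathcal O$. For $y=(z_0,s)$, let $V^\varepsilon(y)\in[-\infty,\infty]$ be the infimum in Problem 2 over processes with graph in $\Omega$ and terminal point in $\Omega'$.

**Lemma 3:** Assume Condition 2. There is $\theta\in(0,1)$, depending only on $f$, $U$ and $M$, with the following property. For all $y\in(M\cap\Omega)\times\mathbb R^p$ outside a set of Hausdorff dimension at most $d+p-\theta$, and all $\varepsilon\in[0,1]$,

$$|\arctan V^\varepsilon(y')-\arctan V^\varepsilon(y)|\le C|y'-y|^\theta$$

for $y'$ near $y$ in a chart of $M\times\mathbb R^p$.

The proof is in the Appendix. We can now state the main result.

**Theorem 1:** Assume Conditions 1 and 2. There is a set $\mathcal N\subset M\times\mathbb R^p$ of Hausdorff dimension at most $d+p-\theta$, and hence of measure zero in $M\times\mathbb R^p$, with the following property. For every $(z_0,s)\in(M\times\mathbb R^p)\setminus\mathcal N$ and every $\varepsilon\in(0,1]$, every local minimizer of Problem 2 is lossless.

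In the annular case with $f=a(z,\Gamma)+B(z,\Gamma)u$ and $B$ nowhere zero, every such minimizer satisfies $g(u)=\Gamma$ a.e.

*Proof:* Let $\mathcal N$ be the union of the exceptional sets of Lemma 3 as $\Omega$ and $\Omega'$ range over finite unions of rational balls, with $\overline\Omega\subset\mathcal O$. This union is countable, so the dimension bound is preserved.

Let $(\bar x,\bar w)$ be a local minimizer for $y=(z_0,s)\notin\mathcal N$. For one of these pairs $\Omega,\Omega'$, the process attains the finite value $V^\varepsilon(y)$.

Suppose that it splits on some set. Lemmas 1 and 2 give processes $(x^k,w^k)$ with the same terminal point and $\|x^k-\bar x\|_\infty\le C2^{-k}$. For large $k$ their graphs lie in $\Omega$, and they are feasible for

$$y_k=(z^k(t_0),\,s+C2^{-k}\mathbf 1)\in M\times\mathbb R^p,\qquad |y_k-y|=O(2^{-k}).$$

The integrand $l+\varepsilon c\cdot f$ is uniformly Lipschitz in $x$ near $\bar z$. Thus (7) and (8) give

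$$V^\varepsilon(y_k)\le V^\varepsilon(y)-\varepsilon\kappa k^{-2}+C2^{-k}.$$

Since $V^\varepsilon(y)$ is finite, Lemma 3 gives

$$V^\varepsilon(y_k)\ge V^\varepsilon(y)-C2^{-\theta k}.$$

These inequalities are incompatible for large $k$. Hence the process does not split.

By Condition 1 and Filippov's selection lemma [16, Ch. 8], there are measurable decompositions of $\bar w(t)$ with all $w_j(t)\in U$. They must be trivial a.e. Let $\hat w(t)$ be the first of the $w_j(t)$ having least running cost among those of positive weight. By (5), this control shows that the process is lossless.

For the last claim, suppose that $g(\bar u)<\bar\Gamma$ on a set of positive measure. On a subset of positive measure, one rational vector $e$ satisfies $g(\bar u\pm e)\le\bar\Gamma$ and $Be\ne0$. The points $(\bar u\pm e,\bar\Gamma)$ with equal weights then split the process, a contradiction. ■

The perturbation costs little. If all feasible relaxed processes satisfy $\int|\dot x|\le L$, then $|J_\varepsilon-J_0|\le2\varepsilon L$. A global minimizer in Theorem 1 therefore meets every original constraint exactly and is within $4\varepsilon L$ of the unperturbed infimum.

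As in [1], the theorem concerns minimizers that exist. Filippov's existence argument [16, Ch. 9] supplies them under its usual convexity and compactness assumptions, because the added term is weakly continuous in $\dot x$.

The next result shows that Condition 1 cannot be weakened.

**Proposition 1:** If Condition 1 fails, there are $\varphi$, $\mathcal F$ and a nonempty open set of initial conditions for which, with $p=0$ and all small $\varepsilon\ge0$, Problem 2 has a strictly smaller infimum than Problem 1.

*Proof:* Suppose that it fails for $w$ at $z_*=(t_*,x_*)$. The least cost of a mixture of controls in $U$ with given mean velocity is a proper, lower semicontinuous convex function of that velocity. It exceeds $l(z_*,w)$ at $f(z_*,w)$, so one of its affine minorants does too. Hence, for some $q\in\mathbb R^n$,

$$(l+q\cdot f)(z_*,w)<\min_{v\in U}(l+q\cdot f)(z_*,v).$$

Take $\varphi=q\cdot x$ and $\mathcal F=\mathcal O\cap\{t=t_*\}$. Then

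$$J_\varepsilon=q\cdot x_0+\int\big[l+(q+\varepsilon c)\cdot f\big]\,dt.$$

If $z_0$ is near $z_*$ and $t_0<t_*$, all trajectories stay near $z_*$ until time $t_*$. For small $\varepsilon$, the constant control $w$ then beats every $U$-valued control by a fixed positive multiple of $t_*-t_0$. ■

We now turn to exact solutions of the unperturbed annular problem. Here the functional only breaks ties, in a two-step scheme of the kind used for terminal costs in [3].

**Problem 3** (Tie-breaking): Given an optimal solution of Problem 2 with $\varepsilon=0$ and $p=0$, minimize $\int c\cdot\dot x\,dt$ over $W$-valued processes with the same initial and terminal points and no greater value of $\int l\,dt$.

Every feasible process of Problem 3 is optimal for Problem 2. For a given process, let $S=\{t:g(u(t))<\Gamma(t)\}$.

**Condition 3:** Along the process, no nonzero solution of $\dot\lambda=-f_x^T\lambda$ satisfies $f_u^T\lambda=0$ on a subset of $S$ of positive measure.

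**Theorem 2:** Consider the annular case with $p=0$, $l=l(t,\Gamma)$ and $f$ continuously differentiable. Let $z_0$, $\mathcal F$ and $\varphi$ be arbitrary. Assume either that

(i) $f=a(z,\Gamma)+B(z)u$, or that

(ii) Condition 1 holds and $l$ does not depend on $t$.

Then every solution of Problem 3 that satisfies Condition 3 is lossless, and so gives a global optimum of Problem 1 with $\varepsilon=0$. In case (i), $g(u)=\Gamma$ a.e.

*Proof:* Suppose that the conclusion fails for $(\bar x,\bar w)$.

In case (i), $|S|>0$, and Condition 3 implies $B\neq0$ a.e. on $S$. There are then $S_0\subset S$ of positive measure, a vector $e$, an index $i$ and $\eta>0$ with $g(\bar u\pm e)\le\bar\Gamma$ and $(Be)_i\ge\eta$ on $S_0$. In case (ii), the selection argument in Theorem 1 shows that the process splits on some $S_0\subset S$.

Choose $E'\subset S_0$ with $0<|E'|<|S_0|$ on which $\bar\Gamma-g(\bar u)$ is bounded away from zero. Let $E\subset S_0\setminus E'$ have small positive measure, to be fixed below.

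In case (ii), take $w^k$ from Lemma 1 on $E$. In case (i), use the set $A$ from that proof, add $e$ to $\bar u$ on $A$, and subtract $e$ on $A+2^{-k}$. Since $B(\bar z(t))$ is Lipschitz, pairing the times and using (9) gives (6) and (8). In both cases $\int l$ does not increase.

It remains to restore the terminal state. Let $\Phi$ be the transition matrix of $f_x$ along the process, and put

$$R(t)=\Phi(t_f,t)f_u(t),\qquad \mathcal G=\int_{E'}RR^T\,dt.$$

Condition 3 makes $\mathcal G$ invertible. For small $\xi\in\mathbb R^n$, adding $R^T\mathcal G^{-1}\xi$ to $u$ on $E'$ is admissible and leaves $\int l$ unchanged. Apply this change to $\bar w$ and to $w^k$, and let $x_\xi$ and $x^k_\xi$ be the resulting trajectories from $z_0$. Linearization gives

$$x_\xi(t_f)=\bar x(t_f)+\xi+o(|\xi|),\qquad \|x_\xi-\bar x\|_\infty=O(|\xi|).$$

The two modified controls differ only on $E$, so (6) and Gronwall's inequality give

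$$\|x^k_\xi-x_\xi\|_\infty\le C_12^{-k}+C_0|E|\,|\xi|,$$

where $C_0$ is independent of $E$. Fix $E$ with $C_0|E|\le1/4$. For small $\xi$,

$$|x^k_\xi(t_f)-\bar x(t_f)-\xi|\le C_12^{-k}+|\xi|/2.$$

For large $k$, the continuous map $\xi\mapsto\xi-x^k_\xi(t_f)+\bar x(t_f)$ therefore sends the closed ball of radius $2C_12^{-k}$ into itself. Brouwer's theorem gives a fixed point, whose process is feasible for Problem 3. By (8), it lowers the objective by at least $\kappa k^{-2}-C2^{-k}>0$, a contradiction. ■

## III. Practical Examples

We revisit the two vehicles of [1], adding requirements that its theorems do not allow.

### A. Landing with Nonlinear Gravity and State Constraints

For $r,v\in\mathbb R^3$ and $m>0$, consider

$$\dot r=v,\qquad \dot v=\mathbf g(r)-C_D|v|v+u/m,\qquad \dot m=-\beta\Gamma,$$

with $g(u)=|u|$, constants $C_D\ge0$ and $\beta>0$, and $0<\rho_1<\rho_2$. Let the gravity field $\mathbf g$ be analytic on a connected open region, as it is outside an attracting body.

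Take $M=\mathcal O\cap\{v\ne0\}$, where the drag is also analytic. Differences of fields with opposite thrusts give $m^{-1}\partial_{v_i}$, and changing the thrust magnitude then gives $\partial_m$. The brackets $[m^{-1}\partial_{v_i},X_w]$ supply the position directions, and $X_w$ supplies the time direction. Thus Condition 2(b) holds.

Theorem 1 now gives $|u|=\Gamma$ a.e. for every local minimizer with $0<\varepsilon\le1$, for Lebesgue almost every $(z_0,s)$. Any finite collection of Lipschitz terrain, keep-out, glide slope, speed and dry mass constraints may be imposed.

One may also add the pointing constraint $\hat n\cdot u\ge\Gamma\cos\vartheta$ to both control sets. Chords perpendicular to $\hat n$ verify Condition 1, and $f(z,\cdot)$ is injective, so the same conclusion holds.

### B. Aircraft with a Prescribed Arrival Time

Consider

$$\dot r=v,\qquad \dot v=k_0(u-v)-C_D|v|v,\qquad k_0>0,$$

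with $g(u)=|u|$, a cost $l(t,\Gamma)$, and fixed endpoints and final time. With time to spare, a relaxed optimum can command less than the minimum speed.

Here $f_u^T\lambda=k_0\lambda_v$. If $\lambda_v$ vanishes on a set of positive measure, so does $\dot\lambda_v$ a.e. on that set. The costate equation then gives $\lambda_r=0$ at such a time, so $\lambda\equiv0$. Condition 3 therefore always holds. By Theorem 2(i), every solution of Problem 3 is an exact optimum that obeys the minimum commanded speed.

## IV. Counterexamples

All examples are annular, with scalar $u$, $g(u)=|u|$, $\rho_1=1/2$ and $\rho_2=1$.

*The perturbation is needed.* Take $\dot x_1=u$, $\dot x_2=1-x_1^2$, $l=1$, $\varphi=0$ and $\mathcal F=\{x_2=0\}$. Condition 2 holds with $M=\mathbb R^3$. From $x_0=(a,-b)$ with $b>|a|$, any feasible duration $T$ is at least $b$, and so

$$T=b+\int x_1^2\,dt\ge b+|a|^3/3.$$

Equality holds exactly when $x_1$ moves to zero at full speed and stays there. Thus, for $\varepsilon=0$ and an open set of initial conditions, every relaxed optimum has $u=0$ on an interval.

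*The exceptional set is needed.* For the same system take $\mathcal F=\{t=1,\ x_2=0\}$. On the surface $1-t_0=b+|a|^3/3$, $b>|a|$, the trajectory just described is the only feasible one. For every $\varepsilon$, Problem 2 has a solution and Problem 1 is infeasible. Hence $\mathcal N$ can contain a hypersurface.

*No Lipschitz function can replace (2).* Take $\dot x=u$, $l=|x|$, $\mathcal F=\{(1,0)\}$ and $|x_0|<1-t_0$. For Lipschitz $c$, integration by parts gives

$$J_\varepsilon=\text{constant}+\int(|x|-\varepsilon\dot c\,x)\,dt.$$

If $\varepsilon\|\dot c\|_\infty<1$, the integrand increases strictly as $x$ moves away from zero. The optimum again moves to zero at full speed and rests there.

*Observability on intervals is not enough.* The proof of [1, Theorem 1] shows that $f_u^T\lambda$ vanishes on no interval and concludes that it is nonzero a.e. This step can fail, which is why Condition 3 refers to sets of positive measure.

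Let $K\subset[0,1]$ be a nowhere dense compact set of positive measure, and put $\sigma(t)=\int_0^t1_{\mathbb R\setminus K}$. Choose $\omega\ge0$ that vanishes exactly on $K$, is constant on no interval, and makes $\omega$, $\omega\sigma$ and $\omega\sigma^2$ smooth. A sum of bumps on the components of $\mathbb R\setminus K$, with rapidly decreasing coefficients, has these properties because $\sigma$ is affine on each component. Consider the smooth system

$$\dot x_1=u,\qquad \dot x_2=\omega(t)\big[(x_1-\sigma(t))^2+1-u\big],$$

with $x(0)=0$, $x(t_f)=(\sigma(1),0)$, free $t_f$ and $l=1$.

Since $u\le1$, feasibility forces $x_1=\sigma$ off $K$, and hence everywhere. As $\sigma$ is strictly increasing, $t_f=1$. Along this trajectory $\lambda$ is constant and $f_u^T\lambda=\lambda_1-\omega\lambda_2$, so the costate is observable on every interval. The hypotheses of [1, Theorem 1] hold, but $u=0$ a.e. on $K$ and the original problem is infeasible. The vehicle examples of [1] rest on pointwise rank conditions and are not affected by this example.

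## V. Discussion

One alternative to our approach is to approximate a relaxed control by fast switching. This generally misses the target and violates active state constraints, and repairing those errors is where controllability assumptions normally enter. In Theorem 1 the minimizer needs no repair.

Another alternative is to show that the multipliers are normal, which usually rests on a Lipschitz-type bound for the value function. Our argument needs only a Hölder bound, with any exponent, because $k^{-2}$ decays more slowly than every power of $2^{-k}$. This is why a single function $c$ serves all analytic systems of a given dimension.

Theorem 1 does not cover all continuously differentiable dynamics, and we do not know whether Condition 2 can be removed. Both theorems concern measurable controls in continuous time, and we make no claim for a fixed discretization. As in [1], nonlinear dynamics leave the relaxed problem nonconvex, so it is useful that Theorem 1 covers local minimizers.

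## VI. Conclusion

For analytic dynamics and a relaxation satisfying the hull condition, one explicit and arbitrarily small cost perturbation makes every local minimizer lossless, outside a set of initial conditions and constraint levels of positive codimension. Observability is not needed, and arbitrary targets and Lipschitz state constraints are allowed. Under the hypotheses of Theorem 2, the same functional selects an exact solution of the unperturbed problem from every initial state.

## Appendix

We prove Lemma 3. The first step constructs short maneuvers that reach a ball of polynomial size. The second uses them to bound the mean oscillation of the value function.

### A. Short Maneuvers

There are $X_1,\dots,X_d$ among the fields $X_w$, $w\in U$, such that

$$G(\tau,z)=e^{\tau_dX_d}\circ\cdots\circ e^{\tau_1X_1}(z),$$

with flows taken in $M$, has $\operatorname{rank}\partial_\tau G=d$ at some point. This is Krener's construction [19], which we recall. Work near a point where the Lie algebra has rank $d$. If a composition of $j<d$ flows has rank $j$, its image is locally a $j$-dimensional submanifold. The fields cannot all be tangent to it, since their brackets would then be tangent too. Appending a field that is not tangent raises the rank.

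The domain of $G$ in $\mathbb R^d\times M$ is open. It is also connected, since $\tau_d,\dots,\tau_1$ can be reduced to zero in turn. The analytic function

$$\Delta=\det(\partial_\tau G^T\partial_\tau G)\ge0$$

is not identically zero, so its Taylor expansion in $\tau$ along $\{0\}\times M$ has a first homogeneous term $\Delta_q(\tau,z)$ that is not identically zero. Choose $\bar\tau\in(0,1)^d$ with $\Delta_q(\bar\tau,\cdot)\not\equiv0$. The zero set $Z$ of this analytic function on $M$ has Hausdorff dimension at most $d-1$.

Work in a chart near a point of $M\setminus Z$. For small $\delta$, uniformly in $z$, we have $\Delta(\delta\bar\tau,z)\ge\gamma_0\delta^q$ with $\gamma_0>0$. The least singular value of $\partial_\tau G(\delta\bar\tau,z)$ is therefore at least $\gamma\delta^q$ for some $\gamma>0$.

On the ball $|\tau-\delta\bar\tau|\le\delta^{q+2}$, every $\tau_j$ is positive and $\partial_\tau G$ varies by $O(\delta^{q+2})$. By the contraction proof of the inverse function theorem, the image of this ball contains the ball of radius $\gamma\delta^{2q+2}/2$ about

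$$\Psi_\delta(z)=G(\delta\bar\tau,z).$$

Put $N=2q+3$ and $r=\delta^N$. For small $\delta$, a $U$-valued control steers $z$ to any point within $6r$ of $\Psi_\delta(z)$ in time $O(\delta)$. Since $G(0,z)=z$, we also have $\|\Psi_\delta-\mathrm{id}\|_{C^1}\le C\delta$.

### B. Oscillation of the Value Function

Put $\theta=1/(3N)$ and $v^\varepsilon=\arctan V^\varepsilon$. Processes with graph in $\Omega$ have uniformly bounded length, so

$$|v^\varepsilon-v^{\varepsilon'}|\le C|\varepsilon-\varepsilon'|. \tag{10}$$

Let $Q$ be a small coordinate cube whose closure lies in $((M\cap\Omega)\setminus Z)\times\mathbb R^p$. For a large constant $\Lambda$, define

$$T_\delta(z,s)=(\Psi_\delta(z),\,s-\Lambda\delta\mathbf 1).$$

Then, for $y$ in a neighborhood of $\overline Q$ and small $\delta$,

$$v^\varepsilon(y)\le v^\varepsilon(y')+C\delta\qquad\text{if }|y'-T_\delta y|\le6r. \tag{11}$$

To see this, take any process feasible for $y'=(z',s')$ and precede it by the maneuver from $z$ to $z'$. The maneuver stays in $\Omega$ and costs $O(\delta)$. Along it,

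$$h\le h(z')+C\delta\mathbf 1\le s'+C\delta\mathbf 1\le s,$$

by the choice of $\Lambda$. Since $s'\le s$, the combined process is feasible for $y$. As $\arctan$ is increasing and 1-Lipschitz, (11) follows.

Let $v_+^\varepsilon(y)$ and $v_-^\varepsilon(y)$ be the supremum and infimum of $v^\varepsilon$ on the open ball $B(y,2r)$. These functions are bounded and semicontinuous, so they are measurable whatever $\mathcal F$ and $\varphi$ may be. The map $T_\delta$ is 2-Lipschitz for small $\delta$, so (11) gives

$$v_+^\varepsilon(y)\le v_-^\varepsilon(T_\delta y)+C\delta.$$

Moreover, $T_\delta$ is injective on $Q$, its Jacobian is $1+O(\delta)$, and the symmetric difference of $T_\delta Q$ and $Q$ has measure $O(\delta)$. A change of variables yields, uniformly in $\varepsilon\in[0,1]$,

$$\int_Q(v_+^\varepsilon-v_-^\varepsilon)\le\int_Q(v_-^\varepsilon\circ T_\delta-v_-^\varepsilon)+C\delta=O(\delta). \tag{12}$$

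Let $Q_0$ be the concentric cube of half the side. Call $y\in Q_0$ *$\delta$-bad* if, for some $\varepsilon\in[0,1]$, the oscillation of $v^\varepsilon$ on $B(y,r)$ exceeds $3\delta^{1/3}$.

By (10), there is a list of $O(\delta^{-1/3})$ values $\varepsilon'$ such that every $v^\varepsilon$ is uniformly within $\delta^{1/3}$ of some $v^{\varepsilon'}$. If $y$ is $\delta$-bad, then for one of these values

$$v_+^{\varepsilon'}-v_-^{\varepsilon'}>\delta^{1/3}\quad\text{throughout }B(y,r).$$

By (12) and Markov's inequality, the union of these balls has measure at most

$$C\delta^{-1/3}\delta^{2/3}=Cr^\theta.$$

Taking a maximal $2r$-separated set of $\delta$-bad points shows that all of them are covered by $Cr^{\theta-d-p}$ balls of radius $2r$.

Now let $\delta_k=2^{-k}$ and $r_k=2^{-Nk}$. For every $\zeta>d+p-\theta$, the series $\sum_k r_k^{\theta-d-p+\zeta}$ converges. The points that are $\delta_k$-bad for infinitely many $k$ thus form a set of Hausdorff dimension at most $d+p-\theta$.

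At any other $y\in Q_0$, for all large $k$, all $\varepsilon\in[0,1]$ and $r_{k+1}\le|y'-y|<r_k$,

$$|v^\varepsilon(y')-v^\varepsilon(y)|\le3r_k^\theta\le3\cdot2^{1/3}|y'-y|^\theta.$$

Countably many cubes $Q_0$ cover $((M\cap\Omega)\setminus Z)\times\mathbb R^p$, and $Z\times\mathbb R^p$ has dimension at most $d+p-1$. This proves Lemma 3. ■
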